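# Capacity Law of Signal Propagation in Critical Convolutional Networks with Infinitely Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distance between two images is measured by a deep convolutional network at the edge of chaos. We consider infinitely many channels, a smooth activation function, nonzero bias variance and pixelwise normalized inputs, such as binary images. The answer is an electrostatic capacity of the difference between the images. In every spatial dimension, the order parameter summed over the pixels equals this capacity up to constant factors. In two dimensions, the reciprocals of the two quantities differ by at most a logarithmic term, uniformly in the images, their size and the depth. The law is therefore asymptotically exact whenever the capacity is small, and we show that the order of the error is optimal. The same capacity governs the neural tangent kernel of planar networks with a dense readout and depth at most the number of pixels. As an example, on large $n\times n$ binary images at depth $n^2$, flipping a connected figure of diameter $n^\alpha$ with $\alpha<1$ has the effect of only $1/(1-\alpha)$ isolated pixels, whether the figure is a thin stroke or a solid patch.

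## I. Introduction

A system at a critical point forgets its initial condition slowly. This long memory is a standard reason for initializing deep networks at the edge of chaos [1]. Tamai *et al.* [2] described the edge as an absorbing phase transition and examined what a multilayer perceptron remembers there. The network compares the cosine distance of two inputs with a threshold of order $(\kappa l)^{-1}$, where $l$ is the depth and $\kappa$ is a nonuniversal metric factor. For convolutional networks with infinitely many channels, they proposed the description

$$\partial_l\rho=D\nabla^2\rho-\kappa\rho^2, \tag{1}$$

and left open both the value of $D$ and its role in the neural tangent kernel (NTK).

Two images, however, have one cosine distance for every pixel. Into which single number does a critical convolutional network compress this field? Linearization around the ordered state [3] would suggest the sum over the pixels. But the nonlinear term in Eq. (1) makes nearby differences screen each other, so the answer must depend on their geometry.

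The known results on deep convolutional kernels [3–5] do not address this dependence. The closest earlier work concerns Eq. (1) itself and the related branching processes.

- For fixed initial data in the plane, the mass decays like $1/\log l$ [6], with iterated logarithmic corrections [7]. Lattice estimates appear in Ref. [8].
- Finitely many sources at widely separated scales give rise to a tree structure [9].
- For general sets, capacities describe polar sets and bound solutions up to constant factors [10]. The prototype on trees is the theorem of Lyons [11], which loses a factor of two.

To our knowledge, no earlier result identifies the mass with a capacity *with the exact constant and uniformly over initial data*. We prove such a law, with an error of optimal order.

We specify the network in Sect. II and define the capacity in Sect. III. The results for general dimension, for planar images and for the NTK are stated in Sect. IV, and their limitations are discussed in Sect. V. The proofs are in the Appendices, the last of which shows that ReLU networks measure a different quantity.

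## II. Preliminaries

The pixels form the torus $\mathbb Z_n^d$ with $n\ge2$. With $c$ channels and an odd filter width $k\ge3$, the preactivations obey

$$\boldsymbol z^{(l+1;\alpha)}=\frac{\sigma_w}{\sqrt{ck^d}}\sum_{m=1}^c w^{(l+1;\alpha,m)}\star h(\boldsymbol z^{(l;m)})+\sigma_b\boldsymbol b^{(l+1;\alpha)},$$

with independent standard normal parameters. In the first layer, the input and its number of channels replace $h(\boldsymbol z)$ and $c$. The output is a dense linear readout of layer $L$ in the same parameterization. We let $c\to\infty$ before taking any other limit.

Except in Appendix D, we assume the following.

1. The activation $h$ is not affine and has three bounded continuous derivatives. Examples are $\tanh$, $\mathrm{erf}$ and $\sin$.
2. The network is critical and $\sigma_b>0$. That is, for a standard normal $Z$,
$$q^*=\sigma_w^2\,\mathbb E h^2(\sqrt{q^*}Z)+\sigma_b^2,\qquad \sigma_w^2\,\mathbb E h'^2(\sqrt{q^*}Z)=1.$$
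3. In the two distinct inputs $X,X'$, the color vectors of all pixels have the same norm, chosen so that the first-layer variance is $q^*$. Suitably scaled $\pm1$ images qualify.

Let $\rho^{(0)}(x)$ be the cosine distance between the two color vectors at pixel $x$. Let $u_s(x)$ be one minus the correlation of the two preactivations at pixel $x$ of layer $s+1$. Writing $P$ for the average over the centered $k^d$ window, the mean-field theory [3] reads

$$u_0=\omega P\rho^{(0)},\qquad u_{s+1}=P\varphi(u_s),\qquad \varphi(u):=1-F(1-u). \tag{2}$$

Here $\omega=1-\sigma_b^2/q^*$, and $F$ is the iterative $\mathcal C$-map of the multilayer perceptron. We study the total order parameter

$$M_l:=\sum_x u_l(x).$$

By the Hermite expansion, $F$ is a power series with nonnegative coefficients. It satisfies $F(0)\ge1-\omega$, $F(1)=F'(1)=1$ and $F'''(1)<\infty$, and $\kappa=F''(1)/2>0$ is the metric factor of Ref. [2]. Thus $F$ is an offspring generating function [12], and Eq. (2) is the recursion of a critical branching random walk.

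It follows that $\varphi$ preserves $[0,2\omega]$, that $|\varphi'|\le1$ there, and that $0<\varphi(u)<u$ for $0<u\le2\omega$. Hence

$$K(u):=\frac1{\varphi(u)}-\frac1u=\kappa+O(u)$$

lies between two positive constants. By induction,

$$\|u_s\|_\infty\lesssim\frac1{1+s},\qquad K(u_s)=\kappa+O\Big(\frac1{1+s}\Big). \tag{3}$$

Unless stated otherwise, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $h,\sigma_w,\sigma_b,q^*,k,d$. Functions on the torus are also viewed as periodic functions on $\mathbb Z^d$. Sums, norms and inner products run over one period, and $|x|$ denotes the maximum norm.

## III. Electrostatic description of the input difference

For $l\ge2$, put $\lambda=1-1/l$ and $G_l=\sum_{j\ge0}\lambda^jP^{2j}$. This is a lattice Coulomb kernel, screened at distance $\sqrt l$. For $\nu$ supported where $u_0>0$, define

$$E_l(\nu)=\sum_x\frac{\nu(x)^2}{u_0(x)}+\kappa\langle\nu,G_l\nu\rangle,\qquad \frac1{\mathrm{Cap}_l}=\min_{\sum\nu=1}E_l(\nu). \tag{4}$$

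The first term makes it costly to place charge where the images are nearly equal.

The minimizer has an explicit form. Let $S_j$ be the random walk with transition operator $P^2$, and let $\tau$ be an independent time with $\Pr(\tau\ge j)=\lambda^j$. Set

$$\psi(x)=\mathbb E_x\prod_{j=0}^{\tau}\frac1{1+\kappa u_0(S_j)},\qquad U=1-\psi,\qquad \mu=u_0\psi .$$

Thus $U\in[0,1]$ is the probability that the walk is caught by soft traps placed where the images differ.

Conditioning on the first step gives

$$U=\kappa\mu+\lambda P^2U,\qquad\text{that is,}\qquad U=\kappa G_l\mu. \tag{5}$$

Hence $\mu/u_0+\kappa G_l\mu=1$ on the support of $u_0$. This is the Euler–Lagrange equation of the convex problem (4), so the minimizer is the probability vector proportional to $\mu$, and

$$\mathrm{Cap}_l=\sum_x\mu(x)=E_l(\mu)=\frac1{\kappa l}\sum_xU(x). \tag{6}$$

In particular, $l\,\mathrm{Cap}_l$ increases with $l$. We call $\mu$ the equilibrium charge.

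If $u_0$ is constant, then $n^{-d}\mathrm{Cap}_l=u_0/(1+\kappa l u_0)$. This has the crossover found for multilayer perceptrons in Ref. [2].

## IV. Capacity law at the order-to-chaos transition

### A. Results for arbitrary dimension

The accuracy of the law depends on how concentrated the equilibrium charge is. With $B(x,r)\subset\mathbb Z^d$ the cube of integer radius $r$ around $x$, let

$$\varepsilon:=\max_x\ \max_{1\le r\le\sqrt l}\ r^{2-d}\mu(B(x,r)),\qquad \eta(t):=t\log(2+1/t).$$

**Theorem 1.** *Under the assumptions of Sect. II, for all $d\ge1$, all $n,l\ge2$ and all inputs, we have $\varepsilon\le C$ and $M_l\asymp\mathrm{Cap}_l$. Moreover,*

$$-C\varepsilon\le\frac{M_l}{\mathrm{Cap}_l}-1\le C\eta(\varepsilon),\qquad \|u_l-P^l\mu\|_1\le C\sqrt{\eta(\varepsilon)}\;\mathrm{Cap}_l .$$

The proof is in Appendix A. When $\varepsilon$ is small, the whole effect of the nonlinearity is to replace the input difference by its equilibrium charge, which then diffuses freely. This is not a linearization, because $M_l/M_0$ may be arbitrarily small.

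### B. Results for two-dimensional images

For $d=2$ the factor $r^{2-d}$ disappears. If $l\le n^2$, a small capacity then forces $\varepsilon$ to be small, whatever the geometry. Define

$$D=\frac{k^2-1}{24},\qquad a=\frac{\kappa}{8\pi D},$$

so that $2D$ is the variance of one coordinate of a step of $P$.

**Theorem 2.** *Let $d=2$, under the assumptions of Sect. II.*

*(i) For all $n,l\ge2$ and all inputs,*

$$\Big|\frac1{M_l}-\frac1{\mathrm{Cap}_l}\Big|\le C\log\Big(2+\frac1{\mathrm{Cap}_l}\Big).$$

*(ii) Let $2\le l\le n^2$. Suppose that $\rho^{(0)}\ge\rho_->0$ on a set $A$ and $\rho^{(0)}=0$ elsewhere. Define the logarithmic energy*

$$I=\min_\nu\sum_{x,y\in A}\nu(x)\nu(y)\log_+\frac{l}{(1+|x-y|)^2},$$

*where $\nu$ ranges over probability vectors and distances are periodic. Then, with a constant depending also on $\rho_-$,*

$$1/M_l=aI+O(\log(2+I)).$$

To illustrate this, take binary images with $l=n^2\to\infty$, and fix $0\le\alpha<1$. A single flipped pixel has $I=2\log n$, and we measure $M_l$ in units of its response.

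| Flipped set | $I$, up to $O(1)$ | Response |
|---|---|---|
| Connected, of diameter $\asymp n^\alpha$ | $2(1-\alpha)\log n$ | $\to 1/(1-\alpha)$ |
| A fixed number $m$ of pixels at mutual distances $\asymp n^\alpha$ | $2(1-\alpha+\alpha/m)\log n$ | $\to 1/(1-\alpha+\alpha/m)$ |
| An evenly spread grid of $\asymp\log n$ pixels | $0$ | $\asymp\log n$ |

For the upper bounds on $I$, take $\nu$ uniform on $A$ in the last two rows. In the first row, take it uniform on one point of $A$ at each distance from a base point. The lower bounds follow from the diameter and, in the second row, from $\sum\nu^2\ge1/m$.

Thus a solid square of $n$ pixels counts as two pixels. The grid, in contrast, has $M_l\asymp1$, which by Eq. (3) is the largest order that any pair of images can reach.

The logarithm in Theorems 1 and 2 cannot be removed.

**Theorem 3.** *Let $d=2$, under the assumptions of Sect. II. Fix a finitely supported $\rho^{(0)}\ne0$ on $\mathbb Z^2$, and for each $l$ take $n$ so large that the support of $u_l$ does not wrap around. As $l\to\infty$,*

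$$\frac1{M_l}=a\Big[\log l-2\log\frac43\cdot\log\log l\Big]+\mathrm{const}+o(1),\qquad \frac1{\mathrm{Cap}_l}=a\log l+O(1).$$

*The additive constants may depend on $\rho^{(0)}$.*

The coefficient $2\log(4/3)$ is independent of the activation, the filter width and the perturbation.

### C. Results for the neural tangent kernel

The NTK satisfies $\Theta^{(L)}(X,X)=q^*(L+1)$ for every normalized input. The difference below is therefore half the squared distance between the parameter gradients at $X$ and $X'$.

**Theorem 4.** *Let $d=2$ and $2\le L\le n^2$, under the assumptions of Sect. II. Uniformly in the inputs,*

$$\Theta^{(L)}(X,X)-\Theta^{(L)}(X,X')=\frac{q^*\kappa L^2}{n^2}\,\mathrm{Cap}_L\Big[1+O\Big(\eta(\mathrm{Cap}_L)+\frac{\log L}L\Big)\Big].$$

In the setting of Theorem 2(ii) with $I\to\infty$, the right-hand side is asymptotic to $8\pi Dq^*L^2/(n^2I)$. The factor $\kappa$ cancels. In this regime, the normalized kernel distance is set by $D$ and the geometry of $A$, and is the same for all the activations considered here.

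## V. Discussion

Under our assumptions, the convolutional counterpart of the cosine distance is a capacity. Planar images are the marginal case, in which this description becomes exact for every difference of small capacity. Smoothness of the activation matters: for ReLU in $d\le3$, the capacity is replaced by the volume of a neighborhood of the changed pixels (Appendix D).

Several restrictions remain. Our constants are not explicit, and the convergence in the examples is logarithmically slow. We have not treated unnormalized pixels or pooling. Theorem 4 describes the kernel and makes no claim about generalization. Finally, finite width shifts the critical point of multilayer perceptrons [13], and finitely many channels make the convolutional NTK fluctuate [14]. How many channels the capacity law requires at a given depth is an open question.

## Appendix A: Derivation of the capacity law

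Write $\delta=\mathrm{Cap}_l$ and $\mu_s=P^s\mu$. Let $\mathcal Mf(x)$ be the supremum of the averages of $|f|$ over cubes centered at $x$, and let $|\nabla f|(x)=\max_{|y-x|\le k}|f(y)-f(x)|$.

### 1. Standard estimates

We use two published results.

*Heat kernel bounds* [15]. For $t\ge1$, the kernel $p_t$ of $P^t$ on $\mathbb Z^d$ is at most $Ct^{-d/2}e^{-|x|^2/Ct}$. Its first differences obey the same bound with an extra factor $t^{-1/2}$. It is at least $C^{-1}t^{-d/2}e^{-C|x|^2/t}$ for $|x|\le t/C$.

Since $p_t$ is supported in $|x|\le kt$, there is a fixed integer $N_0$ such that, for all $t\ge0$,

$$|\nabla P^tf|\lesssim(1+t)^{-1/2}P^{2N_0(1+t)}|f|,\qquad P^t|f|\lesssim\mathcal Mf. \tag{A1}$$

*Weighted maximal inequality* [16]. Suppose that $W>0$ and that the product of the averages of $W$ and $1/W$ is at most $C_0$ on every cube. Then

$$\langle W,(\mathcal Mf)^2\rangle\le C(d,C_0)\langle W,f^2\rangle. \tag{A2}$$

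The periodic version follows by restricting $f$ to neighboring periods, since radii above $n$ change $\mathcal Mf$ by at most a constant factor.

For $r\le\sqrt l$, keep only the terms $N_0r^2\le j\le2N_0r^2$ in $U=\kappa G_l\mu$. The heat kernel lower bound gives $1\ge U(x)\gtrsim r^{2-d}\mu(B(x,r))$. Hence $\varepsilon\le C$.

Next, cover $\mathbb Z^d$ by cubes of radius about $\sqrt t$ when $t\le l$, and use contractivity when $t>l$. The heat kernel upper bound gives

$$\|\mu_t\|_\infty\lesssim\frac\varepsilon{1+t}+\frac\varepsilon l\quad(t\ge0),\qquad \|\mu_s\|_2^2\lesssim\frac{\varepsilon\delta}{1+s}\quad(s\le l). \tag{A3}$$

### 2. Lower bound

This step follows the idea of the series and parallel laws on trees [11]. Put $J_s=\sum_x\mu_s^2/u_s$, with $0/0=0$. Cauchy–Schwarz gives $(Pf)^2/Pv\le P(f^2/v)$, and therefore

$$J_{s+1}\le J_s+\langle K(u_s),\mu_s^2\rangle. \tag{A4}$$

We have $\langle\mu,G_l\mu\rangle=\sum_s\lambda^s\|\mu_s\|_2^2$ and $1-\lambda^s\le s/l$. Hence Eqs. (3), (6) and (A3) yield

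$$\delta^2/M_l\le J_l\le E_l(\mu)+C\sum_{s<l}\Big(\frac sl+\frac1{1+s}\Big)\frac{\varepsilon\delta}{1+s}\le\delta(1+C\varepsilon). \tag{A5}$$

The first inequality is again Cauchy–Schwarz. Thus $M_l\ge\delta/(1+C\varepsilon)$.

### 3. A test function

Testing against a power of a capacitary potential is an idea of Baras and Pierre [10]. The following choice loses no constant factor. Define

$$\psi_s=1-(1-s/l)P^sU\in[0,1],\qquad \xi_s=\frac{P^sU}{\kappa l},$$

and, for $s<l$,

$$H_s=P\psi_{s+1},\qquad \Gamma_s=P(\psi_{s+1}^2)-H_s^2,\qquad f_s=\frac{\Gamma_s}{2H_s}.$$

Where $H_s=0$ we also have $\Gamma_s=0$, and we set $f_s=0$. Note that $\psi_0=\psi$ and $\psi_l=1$.

By Eq. (5), $U-P^2U=\kappa\mu-P^2U/l$. Therefore

$$H_s=\psi_s+\kappa m_s,\qquad m_s:=(1-s/l)\mu_s+(s/l)P^2\xi_s .$$

Here $m_s=Q_s\mu_s$, where $Q_s=1-s/l+(s/l)P^2G_l/l$ is self-adjoint with spectrum in $[0,1]$. So $\|m_s\|_2^2\le\langle\mu_s,m_s\rangle\le\|\mu_s\|_2^2$. The identity $\kappa\langle\mu_s,m_s\rangle=\langle\mu_{s+1},\psi_{s+1}\rangle-\langle\mu_s,\psi_s\rangle$ telescopes, giving

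$$\sum_{s<l}\|m_s\|_2^2\le\langle\mu,G_l\mu\rangle. \tag{A6}$$

At a pixel with $u_s>0$, put $v=\varphi(u_s)$, $w=vH_s$ and $K=K(u_s)$. Since $1/u_s=1/v-K$,

$$u_s\psi_s^2\ge2w\psi_s-w^2/u_s=vH_s^2-2\kappa wm_s+Kw^2 .$$

Consequently,

$$vP(\psi_{s+1}^2)-u_s\psi_s^2\le2w(\kappa m_s+f_s)-Kw^2\le(\kappa m_s+f_s)^2/K .$$

The left-hand side vanishes where $u_s=0$. Its sum over the pixels is $\langle u_{s+1},\psi_{s+1}^2\rangle-\langle u_s,\psi_s^2\rangle$. Sum over $s$, and use $\langle u_0,\psi^2\rangle=\sum\mu^2/u_0$ with Eqs. (3), (6), (A3) and (A6). We obtain

$$M_l\le\delta+C\varepsilon\delta+C\sum_{s<l}\big(\langle m_s,f_s\rangle+\|f_s\|_2^2\big). \tag{A7}$$

### 4. Regularity of the test function

Let $Y_s=\mathcal M(\mu_s+\xi_s)$. We claim that

$$|\nabla\psi_{s+1}|\lesssim\varepsilon,\qquad \Gamma_s\lesssim\varepsilon\,\mathcal M\mu_s,\qquad \Gamma_s\lesssim H_sY_s. \tag{A8}$$

These are lattice versions of the pointwise interpolation inequalities of Ref. [17].

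By Eqs. (A1) and (A3),

$$|\nabla P^{s+1}U|\lesssim\sum_{j\ge0}\frac{\lambda^j}{\sqrt{1+j}}\min\Big(\mathcal M\mu_s,\ \frac\varepsilon{1+j}+\frac\varepsilon l\Big)\lesssim\min\big(\varepsilon,\sqrt{\varepsilon\mathcal M\mu_s}\big).$$

For the last step, split the sum at $j=\varepsilon/\mathcal M\mu_s$ and use $\sum_j\lambda^j(1+j)^{-1/2}\lesssim\sqrt l$. Since $\Gamma_s\le|\nabla\psi_{s+1}|^2$, the first two claims follow.

For the third, let $g=\psi_{s+1}\ge0$. Then $|g-P^2g|\le\kappa(P\mu_s+P^3\xi_s)$. Hence $P^t|g-P^2g|\lesssim Y_s$ and $P^{2t}g\le g+CtY_s$ for every $t$. Apply Eq. (A1) to

$$g=P^{2r}g+\sum_{j<r}P^{2j}(g-P^2g).$$

Since $g\le k^dH_s$, we get $|\nabla g|\lesssim r^{-1/2}H_s+r^{1/2}Y_s$ for every integer $r\ge1$. Where $H_s\ge Y_s$, choose $r=\lceil H_s/Y_s\rceil$. Elsewhere, use $\Gamma_s\le P(g^2)\le k^dH_s^2$. This proves Eq. (A8).

We next show that the mean oscillation of $H_s$ on every cube is $O(\varepsilon)$. Since $H_s$ is built from averages of translates of $U$, it suffices to treat $U=\kappa\sum_j\lambda^j\mu_{2j}$. On a cube of radius $r\ge1$, the terms with $j<r^2$ have total average at most

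$$C\min(r^2,l)\,\varepsilon(r^{-2}+l^{-1})\lesssim\varepsilon.$$

The remaining terms have total gradient $O(\varepsilon/r)$, by Eqs. (A1) and (A3). This proves the assertion.

For $N\ge1$, define the weight

$$W_s=\frac{\varepsilon}{N\varepsilon+H_s}\le1 .$$

If $\bar H$ is the average of $H_s$ on a cube, then

$$\frac{N\varepsilon+\bar H}{N\varepsilon+H_s}\le1+\frac{|H_s-\bar H|}{\varepsilon}.$$

Averaging shows that Eq. (A2) holds for $W_s$, with a constant independent of $N$.

Finally, $\|\xi_s\|_1=\delta$, and Eq. (A3) gives $\|\xi_s\|_\infty\lesssim(\varepsilon/l)\log(2l/(1+s))$ for $s<l$. Hence

$$\sum_{s<l}\|\xi_s\|_2^2\lesssim\varepsilon\delta. \tag{A9}$$

### 5. Completion of the upper bound

Let $\Lambda_s=\langle\mu_s,\log(N\varepsilon+\psi_s)\rangle$, so that $\Lambda_l-\Lambda_0\le\delta\log(1+1/\varepsilon)$.

We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. For large $N$, the first bound in Eq. (A8) makes this applicable within each filter window:

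$$P\log(N\varepsilon+\psi_{s+1})\ge\log(N\varepsilon+H_s)-\frac{\Gamma_s}{(N\varepsilon+H_s)^2}.$$

By concavity, $\log(N\varepsilon+H_s)-\log(N\varepsilon+\psi_s)\ge\kappa m_s/(N\varepsilon+H_s)$. Combining these with Eqs. (A8) and (A2),

$$\begin{aligned}\varepsilon(\Lambda_{s+1}-\Lambda_s)&\ge\kappa\langle W_s,\mu_sm_s\rangle-\frac CN\langle W_s,\mu_s\mathcal M\mu_s\rangle\\&\ge\Big(\kappa-\frac{\kappa s}l-\frac{C'}N\Big)\langle W_s,\mu_s^2\rangle .\end{aligned}$$

Fix $N$ large enough that also $C'/N\le\kappa/2$. By Eq. (A3), the terms containing $s/l$ sum to $O(\varepsilon\delta)$. Therefore

$$\sum_{s<l}\langle W_s,\mu_s^2\rangle\lesssim\delta\,\eta(\varepsilon). \tag{A10}$$

Equation (A8) gives $f_s\lesssim\min(1,\varepsilon/H_s)Y_s\lesssim W_sY_s$, and clearly $m_s\lesssim Y_s$. By Eq. (A2),

$$\langle m_s,f_s\rangle+\|f_s\|_2^2\lesssim\langle W_s,Y_s^2\rangle\lesssim\langle W_s,\mu_s^2\rangle+\|\xi_s\|_2^2 .$$

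Inserting Eqs. (A9) and (A10) into Eq. (A7) proves $M_l\le\delta(1+C\eta(\varepsilon))$. Together with Eq. (A5) and $\varepsilon\le C$, this gives $M_l\asymp\delta$.

For the spatial profile, note that

$$\sum_x\frac{(\mu_l-u_l)^2}{u_l}=J_l-2\delta+M_l\lesssim\delta\,\eta(\varepsilon),$$

and apply Cauchy–Schwarz. This proves Theorem 1. ∎

## Appendix B: Derivation of the planar results

For $d=2$, the local limit theorem [18] states that, uniformly in $x\in\mathbb Z^2$,

$$p_t(x)=\frac{e^{-\|x\|_2^2/4Dt}}{4\pi Dt}+O(t^{-2}). \tag{B1}$$

The Fourier symbol of $P$ has modulus at most $e^{-|\theta|^2/C}$ on $[-\pi,\pi]^2$. On the torus, this gives

$$|P^t(x,y)-n^{-2}|\lesssim(1+t)^{-1}e^{-t/Cn^2}. \tag{B2}$$

### 1. Proof of Theorem 2

For $l\le n^2$ we have $\varepsilon\lesssim\mathrm{Cap}_l$. Since $\eta$ is increasing, part (i) follows from Theorem 1.

For $l>n^2$, write $R_l=1/\mathrm{Cap}_l$. The coefficients of $P^{2j}$ in $G_l$ and $G_{n^2}$ differ by at most $j/n^2$. So Eq. (B2) gives $G_l-G_{n^2}=l/n^2+O(1)$ entrywise, and hence

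$$R_l=R_{n^2}+\kappa l/n^2+O(1).$$

Take the equilibrium charge at depth $n^2$ and continue Eq. (A4) up to depth $l$. By Eqs. (A5) and (B2),

$$\frac1{M_l}\le R_{n^2}+C+\sum_{s=n^2}^{l-1}\frac{\kappa+C/s}{n^2}.$$

Conversely, apply Jensen's inequality to $u/(1+K_-u)$, where $K_-=\min_xK(u_s(x))$. This gives

$$\frac1{M_{s+1}}-\frac1{M_s}\ge\frac{\kappa-C/s}{n^2}.$$

Sum from $s=n^2$ and use part (i) at depth $n^2$. All errors are $O(\log(2+R_l))$, because $R_l\ge R_{n^2}$ and, by Eq. (6), $R_l\ge\kappa l/n^2$. This proves (i).

For (ii), summing Eq. (B1) gives

$$G_l(x,y)=\frac1{8\pi D}\log_+\frac l{(1+|x-y|)^2}+O(1).$$

Here the periodic images other than the nearest contribute $O(1)$, by the Gaussian upper bound and $l\le n^2$.

The first term of $E_l(\nu)$ is $O(1)$ for probability vectors, since $u_0\ge\omega\rho_-/k^2$ on its support. That support contains $A$ and lies within distance $k$ of $A$, so moving the charge onto $A$ changes the energy by $O(1)$. Thus

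$$1/\mathrm{Cap}_l=aI+O(1), \tag{B3}$$

and (i) implies (ii). ∎

### 2. Proof of Theorem 4

By Eq. (3), $M_{s+1}\ge M_s/(1+C/(1+s))$, so $M_{\lfloor s/2\rfloor}\asymp M_s$. Also, $u_s\le P^{\lceil s/2\rceil}u_{\lfloor s/2\rfloor}$ and $M_s-M_{s+1}\lesssim\|u_s\|_\infty M_s$. For $s\le n^2$, we deduce

$$\|u_s\|_\infty\lesssim\frac{\min(1,M_s)}{1+s},\qquad 0\le\frac1{M_{s+1}}-\frac1{M_s}\lesssim\frac1{1+s}. \tag{B4}$$

Theorem 1 and the monotonicity of $l\,\mathrm{Cap}_l$ give

$$(1+s)M_s\lesssim LM_L\qquad(0\le s\le L). \tag{B5}$$

With a dense readout, only equal pixel indices enter the NTK recursion [4,5]. It reads $\Theta^{(L)}(X,X')=q^*n^{-2}\sum_x\theta_L(x)$, where

$$\theta_0=1-u_0,\qquad \theta_{s+1}=1-u_{s+1}+P[\varphi'(u_s)\theta_s].$$

Since $|\varphi'|\le1$, the function $T_s=s+1-\theta_s$ is nonnegative. Its sum $\Delta_s$ satisfies $\Delta_0=M_0$ and

$$\Delta_{s+1}=\Delta_s+M_{s+1}+\langle1-\varphi'(u_s),\,s+1-T_s\rangle .$$

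Now $0\le1-\varphi'(u)=2\kappa u+O(u^2)$. So $\Delta_s\lesssim(1+s)LM_L$ by Eq. (B5), and

$$\Delta_L=2\kappa\sum_{s<L}(1+s)M_s+O\Big(\sum_{s\le L}M_s\Big)+O\Big(\sum_{s<L}\|u_s\|_\infty\Delta_s\Big).$$

Equations (B4) and (B5) control the three terms.

- Since $0\le M_s-M_L\lesssim M_sM_L\log(2L/(1+s))$, the first is $\kappa L(L+1)M_L+O(L^2M_L^2)$.
- The second is $O(LM_L\log L)$.
- The third is at most $CLM_L\sum_{s<L}\min(1,LM_L/(1+s))\lesssim L^2M_L\,\eta(M_L)$.

Replacing $M_L$ by $\mathrm{Cap}_L$ through Theorem 1 completes the proof. ∎

## Appendix C: Derivation of the second-order term

We prove Theorem 3, working on $\mathbb Z^2$ with constants that may depend on $u_0$. The statement about the capacity follows from Eq. (B3). Theorem 2 gives $1/M_s=a\log s+O(\log\log s)$, so $M_s$ varies slowly. Equation (B4) holds for every $s$.

Define $\|f\|_{(s)}=\sum_x(\sqrt{1+s}+|x|)|f(x)|$. Since $u_s\le P^su_0$, Hölder's inequality with exponent $10$ gives $\|u_s\|_{(s)}\lesssim\sqrt{1+s}\,M_s^{0.9}$. The loss $e_s=u_s-\varphi(u_s)$ therefore satisfies

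$$\|e_s\|_{(s)}\lesssim(1+s)^{-1/2}M_s^{1.9}.$$

Put $r_s=u_s-M_sp_s$ and $\bar e_s=e_s-(\sum_xe_s)p_s$. Both have zero sum, and

$$r_s=P^sr_0-\sum_{j<s}P^{s-j}\bar e_j .$$

For $f$ with zero sum, the heat kernel difference bound gives

$$\|P^tf\|_1+(1+t)\|P^tf\|_\infty\lesssim(1+t)^{-1/2}\sum_x|x||f(x)|. \tag{C1}$$

Use this for $r_0$ and for $j\le s/2$. For $j>s/2$, use $\|\bar e_j\|_1+s\|\bar e_j\|_\infty\lesssim M_s^2/s$. The result is

$$\|r_s\|_1+(1+s)\|r_s\|_\infty\lesssim M_s^{1.9}. \tag{C2}$$

Now $e_j=\kappa u_j^2+O(u_j^3)$. By Eqs. (C2) and (B4), for $j<s$,

$$\|e_j-\kappa M_s^2p_j^2\|_{(j)}\lesssim(1+j)^{-1/2}M_j^{2.8}\log\frac{2s}{1+j}.$$

Applying Eq. (C1) with $t=2s-j$ yields

$$\langle p_s,r_s\rangle=-\kappa M_s^2\sum_{j<s}\big[\langle p_j^2,p_{2s-j}\rangle-p_{2j}(0)p_{2s}(0)\big]+O(M_s^{2.8}/s).$$

The terms with $j\le\sqrt s$ contribute $O(s^{-5/4})$ to the sum, again by Eq. (C1). For $j>\sqrt s$, Eq. (B1) evaluates the bracket as

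$$\frac1{8\pi Dj}\Big[\frac1{4\pi D(2s-j/2)}-\frac1{8\pi Ds}\Big]+O\Big(\frac1{j^2s}\Big)=\frac{(8\pi D)^{-2}}{s(4s-j)}+O\Big(\frac1{j^2s}\Big).$$

Hence the sum equals $(8\pi D)^{-2}s^{-1}\log(4/3)+O(s^{-5/4})$.

Finally, expand $\|u_s\|_2^2=M_s^2p_{2s}(0)+2M_s\langle p_s,r_s\rangle+\|r_s\|_2^2$. This gives

$$\frac1{M_{s+1}}-\frac1{M_s}=\frac{\kappa\|u_s\|_2^2}{M_s^2}\big(1+O(1/s)\big)=\frac as\Big[1-2aM_s\log\frac43\Big]+O\Big(\frac{M_s^{1.8}}s\Big).$$

Substitute $aM_s=1/\log s+O(\log\log s/\log^2s)$. All error terms are summable in $s$, and Theorem 3 follows. ∎

## Appendix D: ReLU activation

For comparison, we give a lattice counterpart of the subcritical case of the continuum theory [10].

**Proposition.** *Let $h$ be ReLU, $(\sigma_w,\sigma_b)=(\sqrt2,0)$, $d\le3$ and $2\le l\le n^2$. Suppose that all pixels have equal norm, and let $A$ and $\rho_-$ be as in Theorem 2(ii). If $V$ is the number of pixels within distance $\sqrt l$ of $A$, then $M_l\asymp V/l^2$, with constants depending on $k,d,\rho_-$.*

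*Proof.* Equation (2) holds with $\omega=1$. The explicit $\mathcal C$-map [2] gives $u-\varphi(u)\asymp u^{3/2}$ and $\varphi(u)^{-1/2}-u^{-1/2}\asymp1$ on $(0,2]$.

For the lower bound, let $\nu$ be uniform on a maximal $\sqrt l$-separated subset of $A$. This subset has $m\asymp Vl^{-d/2}$ points, and $\|P^s\nu\|_\infty\lesssim m^{-1}(1+s)^{-d/2}$ for $s\le l$. The function $\nu^{3/2}u^{-1/2}$ is jointly convex and homogeneous of degree one. The argument of Eqs. (A4) and (A5) therefore gives

$$M_l^{-1/2}\le\sum_x(P^l\nu)^{3/2}u_l^{-1/2}\lesssim m^{-1/2}\sum_{s<l}(1+s)^{-d/4}\lesssim m^{-1/2}l^{1-d/4}.$$

For the upper bound, mollify an indicator function to obtain $0\le\zeta\le1$ that equals one on the support of $u_0$ and vanishes beyond distance $C\sqrt l$ from $A$. Its first and second differences are $O(l^{-1/2})$ and $O(l^{-1})$. Put $\chi_s=1-(1-s/l)\zeta$. Taylor expansion gives

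$$P(\chi_{s+1}^6)-\chi_s^6\lesssim\chi_s^4/l+l^{-3},$$

and the left-hand side vanishes outside $O(V)$ pixels. By Young's inequality, $Cu\chi^4/l-C^{-1}u^{3/2}\chi^6\lesssim l^{-3}$. Thus $\langle u_s,\chi_s^6\rangle$ grows by at most $CVl^{-3}$ per layer. It starts at $0$ and ends at $M_l$. ∎
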